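# How far the bootstrap for density ridges can be undersmoothed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence sets for density ridges can be built by bootstrapping a Hausdorff distance. We study this method at bandwidths where the Hessian estimator is uniformly consistent and the bias is negligible. We work in a fixed neighborhood of a regular one-dimensional ridge on which the gradient is not identically zero. The ratio of the bootstrap distance to the true error tends to 1 when $nh^{d+6}/\log n\to\infty$. When $nh^{d+6}/\log n\to0$, its limit is an explicit function of the bandwidth exponent that falls from $\sqrt2$ to $\sqrt2-1$. In that range, the limiting coverage of the bootstrap Hausdorff ball jumps from one to zero at an irrational exponent, and the one-sided bootstrap tube has a radius of the wrong order. The sharp threshold for an inflation factor that repairs the ball at all these bandwidths is $1+\sqrt2$.

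## 1. Introduction

Chen, Genovese and Wasserman (2015) proposed to assess a ridge estimate by resampling the data and measuring how far the ridge moves. Their theory assumes $nh^{d+8}/\log n\to\infty$ and targets the ridge $R_h$ of the smoothed density. To reach the ridge $R$ of the density itself, one would like to use a smaller bandwidth. There appears to be room, since the estimator stays consistent as long as $nh^{d+4}/\log n\to\infty$. This paper shows that the bootstrap breaks down well before the estimator does, and computes by how much.

Let $\hat R_h$ be the estimated ridge and $\hat R_h^*$ its bootstrap version. Put
$$
\mathcal E_n=\mathsf{Haus}(\hat R_h,R_h),\qquad \mathcal E_n^*=\mathsf{Haus}(\hat R_h^*,\hat R_h).
$$
Throughout, the density and kernel are smooth, $R$ is a regular curve on which the gradient is not identically zero, and all ridges are taken in a fixed neighborhood of $R$. The bandwidth satisfies $nh^{d+4}/\log n\to\infty$ and $nh^{d+8}/\log n\to0$. In the following summary, $a\in[0,1)$ refers to the bandwidth
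$$
h\asymp n^{-1/(d+6-2a)}. \tag{1}
$$
As $a$ increases, (1) moves from the usual bandwidth for estimating the gradient toward the usual bandwidth for estimating the density.

*Result 1: Size of the bootstrap distance (Theorem 1).* If $nh^{d+6}/\log n\to\infty$, then $\mathcal E_n^*/\mathcal E_n\to1$ in probability. Under (1),
$$
\frac{\mathcal E_n^*}{\mathcal E_n}\xrightarrow{P}\Xi(a):=\sqrt2-\sqrt{\frac{da}{1+(d-1)a}}. \tag{2}
$$
The limit depends on neither the density nor the kernel.

*Result 2: A zero–one law for coverage (Theorem 2).* Let
$$
a_*=\frac1{1+2(1+\sqrt2)d}.
$$
Under (1), at every nominal level, the coverage of the bootstrap Hausdorff ball tends to one if $a<a_*$ and to zero if $a>a_*$. Multiplying the radius by any constant above $1+\sqrt2$ restores coverage over our whole range of bandwidths. No constant below $1+\sqrt2$ does.

*Result 3: The one-sided tube (Theorem 3).* Under (1), the tube in Algorithm 2 of Chen, Genovese and Wasserman (2015) has coverage tending to one. Its radius exceeds the radius needed by a factor that tends to infinity, polynomially fast if $a>0$.

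*Related work.* Genovese et al. (2014) bounded the Hausdorff error of the ridge estimator. Qiao and Polonik (2016) proved an extreme value limit for its weighted maximal displacement in the plane, assuming $nh^8/\log^3n\to\infty$. Qiao (2021) obtained confidence regions under $nh^{d+4}/\log^3n\to\infty$. His regions use the values of the projected gradient, and involve neither the Hausdorff distance nor the bootstrap. Qiao (2023) bootstraps those values, under conditions that for a regular nonflat ridge require $nh^{d+6}/\log^4n\to\infty$. He also points out that Chen, Genovese and Wasserman (2015) treat the case in which the gradient error determines the rate, as it does on a flat ridge. We treat the typical, nonflat case, in which the Hessian error dominates. We know of no earlier result on the bootstrap Hausdorff distance for such ridges when $nh^{d+6}=O(\log n)$.

The bootstrap for modes was studied by Romano (1988), and spurious modes at small bandwidths by Mammen, Marron and Fisher (1992). A resampled estimator carries both the original noise and the resampling noise. This is a known cause of bootstrap failure; see Sen, Banerjee and Woodroofe (2010). It accounts for the term $\sqrt2$ in (2). The second term, which reverses the direction of the failure, is geometric. Our Lemma 8 is a version, for the sample and resample jointly, of the lower half of the functional law of the logarithm of Deheuvels and Mason (1992) and Mason (2004).

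*Outline.* Section 2 gives definitions. Section 3 states the results, and Section 4 gives an example. All proofs are in Section 5.

## 2. Background

### 2.1. Density ridges

Let $d\ge2$ and fix a compact set $U\subset\mathbb R^d$. For a $C^2$ function $q$, let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of its Hessian, with orthonormal eigenvectors $v_1,\dots,v_d$. Where $\lambda_1>\lambda_2$, put $P_q=\mathbf I_d-v_1v_1^T$ and $G_q=P_q\nabla q$. Define
$$
\operatorname{Ridge}(q)=\{x\in U:\ \lambda_2(x)<\min(\lambda_1(x),0),\ G_q(x)=0\}.
$$
For the sampling density $p$ we write $g=\nabla p$, $P=P_p$, $G=G_p$ and $R=\operatorname{Ridge}(p)$. From now on, $\lambda_j$ and $v_j$ refer to $p$.

### 2.2. Estimated and resampled ridges

Let $X_1,\dots,X_n$ be i.i.d. with density $p$, and let
$$
\hat p_h(y)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{y-X_i}h\Big),\qquad p_h=\mathbb E\hat p_h .
$$
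Let $\hat p_h^*$ be the same estimator computed from $X_1^*,\dots,X_n^*$, drawn with replacement from the data. The ridges of $\hat p_h$, $p_h$ and $\hat p_h^*$ are $\hat R_h$, $R_h$ and $\hat R_h^*$. Unless we condition explicitly, probabilities refer to the sample and resample jointly.

### 2.3. Distances and confidence sets

Write $S\oplus t=\{y:d(y,S)\le t\}$ and
$$
\mathsf{dist}_\Pi(S,S')=\sup_{y\in S'}d(y,S),\qquad
\mathsf{Haus}(S,S')=\max\{\mathsf{dist}_\Pi(S,S'),\mathsf{dist}_\Pi(S',S)\}.
$$
Fix $\alpha\in(0,1)$. Let $\hat t_\alpha$ and $\hat t_\alpha^{\,\Pi}$ be the $(1-\alpha)$-quantiles, given the data, of $\mathcal E_n^*$ and of $\mathsf{dist}_\Pi(\hat R_h^*,\hat R_h)$.

The *bootstrap ball* is $\{S:\mathsf{Haus}(\hat R_h,S)\le\hat t_\alpha\}$. It covers $R_h$ when $\mathcal E_n\le\hat t_\alpha$. The *bootstrap tube* is $\hat R_h\oplus\hat t_\alpha^{\,\Pi}$. It covers $R_h$ when it contains it. The tube asserts that no part of the ridge was missed. The ball also asserts that no part of the estimate is far from the ridge.

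## 3. Main results

### 3.1. Assumptions

**(K)** $K\in C^4$ is an even probability density with finite second moment. Its derivatives of order at most four are bounded and square integrable.

**(A)** $p\in C^4$, and its derivatives of order at most four are bounded.

**(R1)** On $U$, $\lambda_2<\min(\lambda_1,0)$. The ridge $R$ lies in the interior of $U$, and the Jacobian $DG(x)$ has rank $d-1$ at every $x\in R$.

**(R2)** $g(x)\ne0$ for some $x\in R$.

**(H)** $nh^{d+4}/\log n\to\infty$ and $nh^{d+8}/\log n\to0$.

The Gaussian kernel satisfies (K). Condition (R1) is the usual eigengap and rank condition, and (R2) excludes only completely flat ridges. Critical points on $R$ are allowed. Define
$$
L=\log(1/h),\qquad r=\sqrt{\frac{2L}{nh^{d+4}}},\qquad \theta=\frac rh,\qquad a_n=\frac{\log(1+\theta)}L .
$$
Under (H), $L\asymp\log n$, $r\to0$, $h^2=o(r)$ and $\theta^2\asymp\log n/(nh^{d+6})$. All limit points of $a_n$ lie in $[0,1]$. When $a_n\to a$, we set
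$$
A=da,\qquad B=1+(d-1)a,
$$
so that $A\le B\le d$. The bandwidth (1) has $\theta\to\infty$ and $a_n\to a$.

### 3.2. The normal space

Differentiating $G=PG$ at $x\in R$ shows that the range of $DG(x)$ is $v_1(x)^\perp$. Near $x$, the equation $G=0$ is equivalent to $P(x)G=0$. Hence $R$ is a compact one-dimensional $C^2$ manifold without boundary, and the nearest-point projection $\pi$ onto $R$ is $C^1$ near $R$. Let $N_x$ be the normal space at $x$. The restriction $J_x:N_x\to v_1(x)^\perp$ of $DG(x)$ is invertible.

For $x\in R$ put $s(x)=\|g(x)\|$, and choose the sign of $v_1(x)$ so that $g(x)=s(x)v_1(x)$. The sign is arbitrary if $s(x)=0$. For a symmetric matrix $E$, define
$$
\Lambda_xE=J_x^{-1}\sum_{j\ge2}\frac{v_j^TEv_1}{\lambda_1-\lambda_j}\,v_j,\qquad
\Sigma(x)=p(x)\int(\Lambda_x\nabla^2K)(\Lambda_x\nabla^2K)^T .
$$
The map $\Lambda_x$ is onto $N_x$ and is continuous in $x$ up to sign. Thus $\Sigma$ is continuous.

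We have $p(x)>0$ because $\lambda_2(x)<0$. The distinct partial derivatives of $K$ of a given order are linearly independent, because the Fourier transform of $K$ is nonzero near the origin. So $\Sigma(x)$ is positive definite on $N_x$. Put
$$
|u|_x^2=u^T\Sigma(x)^{-1}u\quad(u\in N_x),\qquad
\kappa^2=\max_{x\in R}s(x)^2\lambda_{\max}(\Sigma(x)).
$$
Then $\kappa>0$ and $s(x)\|u\|\le\kappa|u|_x$.

### 3.3. The bootstrap Hausdorff distance

**Theorem 1 (Bootstrap distance).** *Assume (K), (A), (R1), (R2), (H) and $a_n\to a$. Then $\mathcal E_n/(\kappa r)\xrightarrow{P}\sqrt B$. Moreover:*

1. *If $\theta\to0$, then $\mathcal E_n^*/\mathcal E_n\xrightarrow{P}1$.*
2. *If $\theta\to\theta_0\in(0,\infty)$, then $\mathbb P(\mathcal E_n^*/\mathcal E_n>1+c)\to1$ for some $c>0$.*
3. *If $\theta\to\infty$, then $\mathcal E_n^*/(\kappa r)\xrightarrow{P}\sqrt{2B}-\sqrt A$. Equivalently, $\mathcal E_n^*/\mathcal E_n\xrightarrow{P}\Xi(a)$.*

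The picture behind part 3 is as follows. When $r\gg h$, the estimate resembles a cloud around $R$. A ball of radius $r$ holds about $h^{-A}$ cells of side $h$, while the tube of radius $r$ around the whole ridge holds about $h^{-B}$. At its widest, the cloud therefore has a dense core of radius $\kappa r\sqrt A$, with rare islands out to distance $\kappa r\sqrt B$.

The resampled cloud has twice the variance about $R$, so it is wider by a factor of $\sqrt2$. The true error runs from the farthest island to $R$. The bootstrap distance runs from the farthest resampled island only to the edge of the original core.

### 3.4. Coverage of the confidence sets

**Theorem 2 (The ball).** *Assume (K), (A), (R1), (R2) and (H).*

1. *Suppose that $nh^{d+6}=O(\log n)$ and $a_n\to a\ne a_*$. Then*
$$
\mathbb P(\mathcal E_n\le\hat t_\alpha)\to\begin{cases}1,&a<a_*,\\0,&a>a_*,\end{cases}
$$
*and*
$$
\sup_t\big|\mathbb P(\mathcal E_n^*\le t\mid X_1,\dots,X_n)-\mathbb P(\mathcal E_n\le t)\big|\xrightarrow{P}1 .
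$$
2. *If $\gamma>1+\sqrt2$, then $\mathbb P(\mathcal E_n\le\gamma\hat t_\alpha)\to1$. If $0<\gamma<1+\sqrt2$, there is $a\in(0,1)$, depending only on $\gamma$ and $d$, such that this probability tends to zero under (1).*

**Theorem 3 (The tube).** *Assume the conditions of Theorem 1 and $\theta\to\infty$. Then*
$$
\frac{\hat t_\alpha^{\,\Pi}}{\kappa r}\xrightarrow{P}\big(\sqrt B-\sqrt{2A}\big)_+,\qquad
\hat t_\alpha^{\,\Pi}=h^{1-\min\{a,\,B/(2d)\}+o_P(1)} .
$$
*The smallest radius that would cover $R_h$ satisfies*
$$
\mathsf{dist}_\Pi(\hat R_h,R_h)\le h^{1-o_P(1)},\qquad
\mathsf{dist}_\Pi(\hat R_h,R_h)/\hat t_\alpha^{\,\Pi}\xrightarrow{P}0 .
$$
*In particular, the coverage of the tube tends to one.*

The tube has a transition of its own at $a=1/(d+1)$, where $2A=B$. Beyond it, the resampled core engulfs the entire original cloud.

Subsampling, in the sense of Politis and Romano (1994), recovers the correct size of $\mathcal E_n$.

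**Corollary 4.** *Assume (K), (A), (R1), (R2) and (H). Let $m/n\to0$, $\log m/\log n\to1$ and $mh^{d+4}/\log n\to\infty$. Compute $\hat R_h^\dagger$, with the same $h$, from $m$ observations drawn without replacement. Then*
$$
\sqrt{m/n}\;\mathsf{Haus}(\hat R_h^\dagger,\hat R_h)/\mathcal E_n\xrightarrow{P}1 .
$$

**Remark.** All these statements also hold with $R$ in place of $R_h$, by Lemma 6. They are first-order results. We do not determine the coverage of the ball in the two cases where $\mathcal E_n^*/\mathcal E_n\to1$, namely $\theta\to0$ and $a=a_*$.

## 4. Examples

Let $\mathbb S$ be the unit circle in the first coordinate plane. Let $p_0$ be a smooth, even, compactly supported density that equals $c(1-d(x,\mathbb S)^2)$ near $\mathbb S$. Take $U=\mathbb S\oplus\delta$ with $\delta$ small. On $U$, the first eigenvector of $\nabla^2p_0$ is the angular direction and the other eigenvalues equal $-2c$. So $G_{p_0}=\nabla p_0$, and (R1) holds for $p_0$.

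Now tilt the circle by setting $p=(1+\varepsilon x_1)p_0$ for small $\varepsilon>0$. Then $G$ is $C^1$-close to $G_{p_0}$, so (R1) persists and the ridge meets every normal disc of $\mathbb S$. On $U\cap\{x_1=0\}$ we have $\partial_1p=\varepsilon p_0>0$, which gives (R2).

For $d=2$, the critical bandwidth is approximately $n^{-1/7.812}$. The limits are as follows.

| $h$ | $a$ | $\mathcal E_n^*/\mathcal E_n$ | Coverage of ball | Coverage of tube |
|---|---|---|---|---|
| $n^{-1/8}$ | $0$ | $1.414$ | $1$ | $1$ |
| $n^{-2/15}$ | $1/4$ | $0.782$ | $0$ | $1$ |
| $n^{-1/7}$ | $1/2$ | $0.598$ | $0$ | $1$ |

## 5. Proofs

We drop the subscript $h$ from estimators. By passing to subsequences, we may assume that $a_n\to a$ and $\theta\to\theta_0\in[0,\infty]$. The symbols $O$ and $o$ denote deterministic bounds, uniform over the points involved. A sequence of events is *negligible* if its probabilities are $O(n^{-j})$ for every $j$.

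### 5.1. The ridge equation

Put $\tau=rh^2$, so that $nh^d\tau^2=2L$. For a function $\psi$, let
$$
Z_\psi(y)=\frac\tau{2L}\Big\{\sum_i\psi\Big(\frac{y-X_i}h\Big)-nh^d\int\psi(z)p(y-hz)\,dz\Big\}.
$$
Define $Z^*_\psi$ by summing over the $X_i^*$, *with the same centering*.

We also use a Poisson model $\mathbb P_0$. In it, the $X_i$ form a Poisson process of intensity $np$, and each is resampled an independent Poisson(1) number of times. Conditioning both totals to equal $n$ gives the original model. Hence, for every event $F$,
$$
\mathbb P(F)\le(e^{-n}n^n/n!)^{-2}\,\mathbb P_0(F)\le e^2n\,\mathbb P_0(F). \tag{3}
$$

**Lemma 5.** *Let the real functions $\psi,\psi^*$, which may depend on $n$, be bounded in $L^2$ and $L^\infty$. In both models,*
$$
\log\mathbb E\,e^{2L\{Z_\psi(y)+Z^*_{\psi^*}(y)\}}\le
L\Big\{\int\big[(\psi+\psi^*)^2+\psi^{*2}\big](z)\,p(y-hz)\,dz+O(\tau)\Big\}. \tag{4}
$$
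*Suppose also that $\|\nabla\psi\|_\infty=O(1)$, and let $Z$ be $Z_\psi$ or $Z_\psi^*$. Then $\sup_U|Z|$ is bounded by a constant with probability tending to one, and it is $o_P(1)$ if $\|\psi\|_2\to0$. For each $c>0$, the event $\sup_U|Z|>L^c$ is negligible.*

*Proof.* Integrate over the resample and then over the sample. In the original model, use $(1+t/n)^n\le e^t$ each time. The left side of (4) is then at most
$$
nh^d\int\big\{\exp(\tau\psi+e^{\tau\psi^*}-1)-1-\tau(\psi+\psi^*)\big\}(z)\,p(y-hz)\,dz ,
$$
with equality in the Poisson model. Taylor expansion gives (4). It follows that, for each fixed $\lambda>0$,
$$
\mathbb P(|Z(y)|>t)\le2\exp\big\{L\big(2\lambda^2\|p\|_\infty\|\psi\|_2^2-2\lambda t+o(1)\big)\big\},
$$
and likewise for $\mathbb P_0$. Outside the negligible event that one of the totals exceeds $2n$, the function $Z$ is $O(n)$-Lipschitz. A union bound over a grid of mesh $n^{-2}$ proves the remaining claims. For the $o_P(1)$ claim, take $\lambda$ large. ∎

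Choose $M\to\infty$ with $M\le\log L$, and with $M=o(\theta)$ if $\theta_0=\infty$. Let $\chi$ be smooth, supported in the unit ball and equal to one near zero. Put
$$
\Psi=\chi(\cdot/M)\nabla^2K,\qquad W=Z_\Psi,\qquad W^*=Z_\Psi^* .
$$
Then $\Psi\to\nabla^2K$ in $L^2$. The matrices $W(y)$ and $W^*(y)$ involve only observations within $Mh$ of $y$.

We have $\nabla^2(\hat p-p_h)=rZ_{\nabla^2K}$, $\nabla(\hat p-p_h)=hrZ_{\nabla K}$ and $h\nabla W=Z_{\nabla\Psi}$. The first two derivatives of $p_h-p$ are $O(h^2)$. By Lemma 5, there are events $\Omega_n$ with $\mathbb P(\Omega_n)\to1$ on which, uniformly over $U$,
$$
\|W\|+h\|\nabla W\|=O(1),\qquad
\nabla^2(\hat p-p)=rW+o(r),\qquad
\nabla(\hat p-p)=o(h\wedge r), \tag{5}
$$
and the same holds for $W^*$ and $\hat p^*$.

**Lemma 6.** *Let $C_0\ge3\kappa\sqrt d$ be a sufficiently large constant, and let $T=R\oplus C_0r$. On $\Omega_n$, for large $n$, we have $\hat R\subset T$. For $x\in R$ and $w\in N_x$ with $\|w\|\le C_0r$, the point $x+w$ lies in $\hat R$ if and only if*
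$$
w=rs(x)\Lambda_xW(x+w)+\Delta_x(w), \tag{6}
$$
*where $\Delta_x$ is continuous, takes values in $N_x$, and satisfies*
$$
\Delta_x(w)=o\big(rs(x)+\|w\|+h\wedge r\big).
$$
*Equation (6) has a solution for each $x$, and every solution is $O(rs(x)+h\wedge r)$. The same holds for $\hat R^*$ and $W^*$. Finally, $\mathsf{Haus}(R_h,R)=O(h^2)$.*

*Proof.* By (5), $\hat p$ satisfies the eigenvalue inequalities on $U$, and $G_{\hat p}=G+O(r)$. By (R1) and compactness, $\|G(y)\|\ge c\,d(y,R)$ on $U$ for some $c>0$. So $\hat R\subset T$.

Let $y=x+w$. Since $P_{\hat p}(y)=P(x)+o(1)$, the equation $G_{\hat p}(y)=0$ is equivalent to $J_x^{-1}P(x)G_{\hat p}(y)=0$. Write
$$
G_{\hat p}(y)=G(y)+\{P_{\hat p}(y)-P(y)\}g(y)+P_{\hat p}(y)\nabla(\hat p-p)(y).
$$
Here $G(y)=J_xw+O(\|w\|^2)$ and $g(y)=s(x)v_1(x)+O(\|w\|)$. The perturbation formula for a simple eigenvector gives $P_{\hat p}(y)-P(y)=O(r)$ and
$$
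\{P_{\hat p}(y)-P(y)\}v_1(x)=-rJ_x\Lambda_xW(y)+o(r).
$$
This proves (6), and the bound on its solutions follows. The right side of (6) maps the ball of radius $C_0r$ in $N_x$ into itself, so Brouwer's theorem provides a solution.

Since $G_{p_h}=G+O(h^2)$, we have $R_h\subset R\oplus O(h^2)$. The equation for $R_h$ takes the form $w=O(h^2+\|w\|^2)$. Brouwer's theorem gives a solution of size $O(h^2)$ for each $x$. ∎

Because $h^2=o(h\wedge r)$, we may replace $R_h$ by $R$ in all that follows.

### 5.2. Which fluctuations occur

For $y\in T$ and $x=\pi(y)$, define
$$
I(y)=|\Lambda_xW(y)|_x^2,\qquad
I^*(y)=\tfrac12|\Lambda_xW^*(y)|_x^2,\qquad
I^\circ(y)=|\Lambda_x(W^*-W)(y)|_x^2 .
$$
On $\Omega_n$, equation (6) gives
$$
\begin{aligned}
d(y,R)&\le\kappa r\sqrt{I(y)}+o(r), && y\in\hat R,\\
d(y,R)&\le\kappa r\sqrt{2I^*(y)}+o(r), && y\in\hat R^*.
\end{aligned} \tag{7}
$$
The next lemma bounds these quantities. It also shows that an extreme fluctuation has no other unusually large fluctuation nearby.

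**Lemma 7.** *Fix an integer $\nu\ge1$, a number $b\ge0$ and $I_1,\dots,I_\nu\in\{I,I^*,I^\circ\}$. Let $\rho\le h^{1-b/d+o(1)}$. Then*
$$
\sum_{j=1}^\nu I_j(y_j)\le B+(\nu-1)b+o_P(1),
$$
*uniformly over $y_1,\dots,y_\nu\in T$ with $3Mh\le\|y_i-y_j\|\le\rho$ for $i\ne j$.*

*Proof.* On $\Omega_n$, moving each $y_j$ by at most $h/L$ changes the sum by $o(1)$. A maximal $(h/L)$-separated subset of $T$ has at most $h^{-B+o(1)}$ points. At most $h^{-b+o(1)}$ of them lie within $\rho+2h$ of any given point. So it suffices to consider $h^{-B-(\nu-1)b+o(1)}$ deterministic tuples, each with mutual distances above $2Mh$.

Fix such a tuple and put $x_j=\pi(y_j)$. The sum equals $\|Y\|^2$, where $Y=(Y_j)$ and $Y_j$ is $\Sigma(x_j)^{-1/2}\Lambda_{x_j}$ applied to $W(y_j)$, $W^*(y_j)/\sqrt2$ or $(W^*-W)(y_j)$. For a unit vector $\omega=(\omega_j)\in\prod_jN_{x_j}$, let $\psi_j=\omega_j^T\Sigma(x_j)^{-1/2}\Lambda_{x_j}\Psi$. Then
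$$
\int\psi_j^2(z)\,p(y_j-hz)\,dz=\|\omega_j\|^2+o(1).
$$
The three choices correspond to $(\psi,\psi^*)=(\psi_j,0)$, $(0,\psi_j/\sqrt2)$ and $(-\psi_j,\psi_j)$. In each case the bracket in (4) equals $\psi_j^2$.

After translation to a common base point, the functions for different $j$ have disjoint supports. So (4) gives $\log\mathbb Ee^{2Lt\omega^TY}\le L(t^2+o(1))$ for fixed $t>0$, and hence
$$
\mathbb P(\omega^TY>t)\le h^{t^2+o(1)}.
$$
For each $\varepsilon>0$, boundedly many directions suffice to ensure $\max_\omega\omega^TY\ge(1-\varepsilon)\|Y\|$. A union bound over tuples and directions completes the proof. ∎

For the converse, fix $x_0\in R$. For $f\in L^2\cap L^\infty$, put
$$
\mathcal Hf=\sqrt{p(x_0)}\,(\nabla^2K)\star f,\qquad \Gamma f=\Lambda_{x_0}\mathcal Hf ,
$$
where $\star$ is convolution. By (K), these functions are bounded and $C^2$, with bounded derivatives. Given a deterministic tolerance $\delta_n\to0$, say that $y$ has *profile* $(f,f^*)$ if
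$$
\sup_{\|z\|\le3M}\Big\{\|W(y+hz)-\mathcal Hf(z)\|+\|W^*(y+hz)-\mathcal H(f+f^*)(z)\|\Big\}\le\delta_n .
$$
The *cost* of the profile is $\|f\|_2^2+\|f^*\|_2^2$.

**Lemma 8.** *Let $S_n$ be deterministic sets with $\sup_{y\in S_n}\|y-x_0\|\to0$. Suppose that $S_n$ contains an $h$-separated set of at least $h^{-b+o(1)}$ points. Fix $(f,f^*)$ of cost $c<b$. Then, for some $\delta_n\to0$ and outside a negligible event, some $y\in S_n$ has profile $(f,f^*)$.*

*Proof.* By (3), we may work under $\mathbb P_0$. Fix $y\in S_n$; all estimates below are uniform in $y$. Put
$$
\mu(t)=1+\frac{\tau f((t-y)/h)}{\sqrt{p(x_0)}},\qquad
\mu^*(t)=1+\frac{\tau f^*((t-y)/h)}{\sqrt{p(x_0)}} .
$$
Let $\mathbb Q$ be the Poisson model with intensity $np\mu$ in which a point at $t$ is resampled Poisson$(\mu^*(t))$ times. With $\varphi(t)=t\log t-t+1$, its relative entropy with respect to $\mathbb P_0$ is
$$
n\int p\,\{\varphi(\mu)+\mu\varphi(\mu^*)\}=L(c+o(1)).
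$$
Relative entropy decreases when we record only whether an event $F$ occurs. Therefore
$$
\mathbb Q(F)\log\frac1{\mathbb P_0(F)}\le L(c+o(1))+\log2. \tag{8}
$$

Under $\mathbb Q$, the mean of $W(y+hz)$ is
$$
p(x_0)^{-1/2}\int\Psi(z-\zeta)f(\zeta)p(y+h\zeta)\,d\zeta=\mathcal Hf(z)+o(1),
$$
uniformly in $z$ by Cauchy–Schwarz. The resample has mean intensity $np\mu\mu^*$, so the mean of $W^*(y+hz)$ is $\mathcal H(f+f^*)(z)+o(1)$. All entries have variance $O(1/L)$.

Take a grid of mesh $L^{-1/(2d)}$ in $\{\|z\|\le3M\}$. It has $O(M^dL^{1/2})$ points. By Chebyshev's inequality, both fields lie within $L^{-1/8}$ of their means on this grid with $\mathbb Q$-probability $1-O(M^dL^{-1/4})\to1$.

The event that $h\|\nabla W\|+h\|\nabla W^*\|$ exceeds $L^{1/(4d)}$ somewhere on $U$ is negligible under $\mathbb P_0$, by Lemma 5. By (8), its $\mathbb Q$-probability tends to zero. Off this event, interpolating between grid points adds an error $O(L^{-1/(4d)})$. So, for a suitable $\delta_n\to0$, the event $F_y$ that $y$ has the profile satisfies $\mathbb Q(F_y)\to1$. A second use of (8) gives $\mathbb P_0(F_y)\ge h^{c+o(1)}$.

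Finally, $S_n$ contains $h^{-b+o(1)}$ points that are $9Mh$-separated. Their events $F_y$ are independent under $\mathbb P_0$. The probability that none occurs is at most $\exp(-h^{c-b+o(1)})$. ∎

### 5.3. From fluctuations to ridge points

For $u\in N_{x_0}$, let $k_u=\sqrt{p(x_0)}\,u^T\Sigma(x_0)^{-1}\Lambda_{x_0}\nabla^2K$.

**Lemma 9.** *We have $\|k_u\|_2=|u|_{x_0}$, $\Gamma k_u(0)=u$ and $D\Gamma k_u(0)=0$. For all $f$ and $z$,*
$$
u^T\Sigma(x_0)^{-1}\Gamma f(z)=\langle k_u(\cdot-z),f\rangle,\qquad |\Gamma f(z)|_{x_0}\le\|f\|_2. \tag{9}
$$
*There is $\ell\in L^2\cap L^\infty$ such that $\Gamma\ell(0)=0$ and $D\Gamma\ell(0)$ is invertible on $N_{x_0}$.*

*Proof.* The first claims follow from the definition of $\Sigma$, the evenness of $k_u$ and $\Gamma k_u$, and Cauchy–Schwarz.

Let $S$ be a reflection, or the identity, that maps $N_{x_0}$ onto $v_1(x_0)^\perp$. Since $S$ is symmetric, there is a symmetric 3-tensor $\mathcal T$ with $\mathcal T(v_1,\cdot,\cdot)=S$. The third derivatives of $K$ are linearly independent, so some linear combination $\ell$ of them has $((\nabla^3K)\star\ell)(0)=\mathcal T$. As $\ell$ is odd, $\Gamma\ell(0)=0$. Also
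$$
D\Gamma\ell(0)z=\sqrt{p(x_0)}\,J_{x_0}^{-1}\sum_{j\ge2}\frac{v_j^TSz}{\lambda_1-\lambda_j}\,v_j,
$$
which is invertible on $N_{x_0}$. ∎

**Lemma 10.** *Fix $\eta\ne0$ and $u\in N_{x_0}$ with $|u|_{x_0}^2\le2d$. Suppose that $x_n\in R$ satisfies $x_n\to x_0$, $\Lambda_{x_n}\to\Lambda_{x_0}$ and $\theta s(x_n)\to\infty$. Suppose that*
$$
y=x_n+rs(x_n)(u+o(1))
$$
*has profile $(f,f^*)$. On $\Omega_n$, for large $n$:*

1. *If $f=k_u+\eta\ell$, then $d(y,\hat R)\le h$.*
2. *If $f+f^*=k_u+\eta\ell$, then $d(y,\hat R^*)\le h$.*

*The points $x_n$ and $y$ may be random, provided the convergences are uniform.*

*Proof.* Write $s_n=s(x_n)$. Since $u$ is within $o(1)$ of $N_{x_n}$ and $\pi$ is Lipschitz, $\pi(y)=x_n+o(rs_n)$. Then $g(\pi(y))=g(x_n)+o(s_n)$, so replacing $x_n$ by $\pi(y)$ preserves the hypotheses. We may thus assume $x_n=\pi(y)$.

Choose isometries $O_n:N_{x_0}\to N_{x_n}$ that tend to the identity. In (6), set $w=y-x_n+hO_nz$, where $z\in N_{x_0}$ and $\|z\|\le1$. Divide by $rs_n$ and apply $O_n^{-1}$. Since $h=o(rs_n)$, the equation becomes
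$$
\Gamma f(z)-u+o(1)=0,
$$
with a continuous, $N_{x_0}$-valued error. In case 1, Lemma 9 shows that $\Gamma f-u$ has a nondegenerate zero at the origin of $N_{x_0}$. Its degree on a small ball is $\pm1$, so the perturbed equation has a solution. Case 2 is the same with $W^*$. ∎

**Lemma 11.** *Fix $0\le c<b\le d$ and put $\rho=h^{1-b/d}$. There is a constant $C$ such that, with probability tending to one,*
$$
d\big(x+rs(x)u,\hat R\big)\le C\rho,\qquad d\big(x+\sqrt2\,rs(x)u,\hat R^*\big)\le C\rho
$$
*for all $x\in R$ and $u\in N_x$ with $|u|_x^2\le c$.*

*Proof.* If $rs(x)\le\rho$, both bounds follow from Lemma 6. The remaining pairs $(x,u)$ have an $h$-net of size polynomial in $n$, and the two points are uniformly Lipschitz functions of $(x,u)$. It therefore suffices to prove the following, uniformly over these pairs: the event that $\Omega_n$ holds and one of the two distances exceeds $\rho$ is negligible.

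Suppose not. Then along a subsequence there are pairs $(x_n,u_n)$ for which this event has probability at least $n^{-j}$, for some fixed $j$. We may assume that $x_n\to x_0$, $u_n\to u$ and $\Lambda_{x_n}\to\Lambda_{x_0}$, choosing the free sign at $x_0$ if $s(x_0)=0$. Note that $\theta s(x_n)>\rho/h\to\infty$.

Choose $b'\in(c,b)$. Let $S_n$ be the ball of radius $h^{1-b'/d}=o(\rho)$ about $x_n+rs(x_n)u_n$. For small $\eta>0$, the profile $(k_u+\eta\ell,0)$ has cost below $b'$. By Lemmas 8 and 10, the first distance is $o(\rho)$ on $\Omega_n$, outside a negligible event.

For the second distance, center the ball at $x_n+\sqrt2\,rs(x_n)u_n$ and take $f=f^*=(\sqrt2\,k_u+\eta\ell)/2$. The cost again tends to $|u|_{x_0}^2$ as $\eta\to0$, so the same conclusion holds. This is a contradiction. ∎

### 5.4. Proofs of the main results

**Proof of Theorem 1.** By Lemma 6, every $x\in R$ is the projection of a point of $\hat R$. So (7) and Lemma 7 with $\nu=1$ give
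$$
\mathsf{Haus}(\hat R,R)\le\kappa r(\sqrt B+o_P(1)). \tag{10}
$$
Let $x_0$ attain the maximum that defines $\kappa$, and let $\omega$ be a unit top eigenvector of $\Sigma(x_0)$. Put $u_0=\kappa\omega/s(x_0)$ and $k=k_{u_0}$. Then $|u_0|_{x_0}=\|k\|_2=1$. Let $\mathcal A_n$ be the arc of $R$ of length $1/L$ centered at $x_0$. Steps 1–3 treat $\theta_0=\infty$, and Step 4 treats $\theta_0<\infty$.

*Step 1: The cores, and upper bounds.* We claim that, uniformly over $x\in R$ and $|u|_x^2\le A$,
$$
d\big(x+rs(x)u,\hat R\big)+d\big(x+\sqrt2\,rs(x)u,\hat R^*\big)=o_P(r). \tag{11}
$$
If $a>0$, apply Lemma 11 with $c<b<A$. Then $\rho=o(r)$, and we let $c\uparrow A$.

If $a=0$, only $u=0$ arises. Fix $\nu$. Starting from $x$, take $\nu$ points along $R$ at spacing $\sqrt{Mhr}$. This spacing is much larger than $Mh$ and much smaller than $r$. Lemma 6 gives points $y_1,\dots,y_\nu\in\hat R$ that project onto them. Their mutual distances lie between $3Mh$ and $3C_0r=h^{1+o(1)}$. Lemma 7 with $b=0$ gives $\min_jI(y_j)\le1/\nu+o_P(1)$, uniformly in $x$. By (7), $d(x,\hat R)\le\kappa r/\sqrt\nu+o_P(r)$. The same argument applies to $\hat R^*$. Since $\nu$ is arbitrary, (11) follows.

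By (6) and Lemma 7, every point of $\hat R^*$ has the form $x+rs(x)u+o(r)$ with $|u|_x\le\sqrt{2B}+o_P(1)$. Shrink $u$ radially until $|u|_x\le\sqrt A$, and apply (11). This gives
$$
\mathsf{dist}_\Pi(\hat R,\hat R^*)\le\kappa r\big(\sqrt{2B}-\sqrt A+o_P(1)\big). \tag{12}
$$
Points of $\hat R$ have $|u|_x\le\sqrt B+o_P(1)$. Shrinking until $|u|_x\le\sqrt{2A}$ gives
$$
\mathsf{dist}_\Pi(\hat R^*,\hat R)\le\kappa r\big((\sqrt B-\sqrt{2A})_++o_P(1)\big). \tag{13}
$$
The constant in (12) is the larger one, so it bounds $\mathcal E_n^*/(\kappa r)$.

*Step 2: Two distant islands.* Fix $\beta>0$ with $B/2<\beta^2<B$. For $t\in\{\beta,\sqrt2\beta\}$, let
$$
S_n(t)=(\mathcal A_n+t\kappa r\omega)\oplus(r/L).
$$
Its points have the form $x+rs(x)(tu_0+o(1))$ with $x\in\mathcal A_n$. It contains $h^{-B+o(1)}$ points that are $h$-separated. For $a=0$ this follows from its length. For $a>0$ it follows from its volume, which is at least of order $r^{d-1}L^{-d}$.

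Take $\eta>0$ small. Apply Lemmas 8 and 10 on $S_n(\beta)$ with $f=\beta k+\eta\ell$ and $f^*=-\eta k-\eta\ell$. With probability tending to one, there is a point $y$ with
$$
d(y,\hat R)\le h,\qquad d(y,R)=\kappa r(\beta+o(1)),\qquad I(y)=\beta^2+o(1). \tag{14}
$$
Letting $\beta\uparrow\sqrt B$ and using (10) proves $\mathcal E_n/(\kappa r)\xrightarrow{P}\sqrt B$.

For this profile, $f+f^*=(\beta-\eta)k$. By (9), $2I^*\le(\beta-\eta)^2+o(1)$ within $3Mh$ of $y$. Since $Mh=o(r)$, all points that close to $y$ are at distance $\kappa r(\beta+o(1))$ from $R$. So (7) shows that
$$
d(y,\hat R^*)\ge3Mh. \tag{15}
$$

Next apply Lemmas 8 and 10 on $S_n(\sqrt2\beta)$ with $f=f^*=(\sqrt2\beta k+\eta\ell)/2$. The cost is below $B$ for small $\eta$. With probability tending to one, there is a point $y'$ with
$$
d(y',\hat R^*)\le h,\qquad d(y',R)=\kappa r(\sqrt2\beta+o(1)),\qquad I^*(y')=\beta^2+o(1). \tag{16}
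$$
Since $\sqrt2\beta>\sqrt B$, the bound (10) gives $d(y',\hat R)\ge3Mh$ with probability tending to one.

*Step 3: The lower bound.* Let $z\in\hat R$ be nearest to $y'$. By Lemma 6, $\|z-y'\|\le2C_0r=h^{1-A/d+o(1)}$. Lemma 7 with $\nu=2$ and $b=A$ gives
$$
I(z)\le B+A-\beta^2+o_P(1).
$$
By (7) and (16),
$$
\mathcal E_n^*\ge d(y',R)-d(z,R)-h\ge\kappa r\big(\sqrt2\beta-\sqrt{B+A-\beta^2}-o_P(1)\big).
$$
Letting $\beta\uparrow\sqrt B$ proves part 3.

*Step 4: Bounded $\theta$.* Now $B=1$. Put
$$
\tilde\Gamma=s(x_0)\Gamma,\qquad z_0=\theta_0\kappa\omega,\qquad \bar k=k(\cdot-z_0),\qquad \phi=\bar k-k.
$$
Lemma 9 gives $\tilde\Gamma k(z)=\kappa\omega+O(\|z\|^2)$ and
$$
\omega^T\{\tilde\Gamma\phi(z_0)-\tilde\Gamma\phi(0)\}=\kappa\|\phi\|_2^2. \tag{17}
$$
For small $\eta>0$, the profile $(\eta\phi,(1-3\eta^2)\bar k)$ has cost at most $4\eta^2+(1-3\eta^2)^2<1$. By Lemma 8, with probability tending to one it occurs at some $x\in\mathcal A_n$. We work on this event and on $\Omega_n$. Constants below do not depend on $\eta$, and $n$ is large enough that the $o(1)$ terms are below $\eta^2$.

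Identify $N_x$ with $N_{x_0}$ as in Lemma 10. The equation for $x+ru\in\hat R^*$ is
$$
u=\eta\tilde\Gamma\phi(\theta_0u)+(1-3\eta^2)\tilde\Gamma k\big(\theta_0(u-\kappa\omega)\big)+o(1).
$$
Let $u_1=\kappa\omega+\eta\tilde\Gamma\phi(z_0)$. On the ball $\|u-u_1\|\le\eta$, the right side is $u_1+O(\eta^2)$. By Brouwer's theorem, $\hat R^*$ contains a point
$$
y^*=x+r\big(u_1+O(\eta^2)\big).
$$

Let $y\in\hat R$ be nearest to $y^*$. Write $y=x+r(te+u)$, where $e$ is a unit tangent to $R$ at $x_0$ and $u\in N_{x_0}$. Both $t$ and $u$ are bounded, by Lemma 6. Since $D\pi(x_0)=ee^T$, we have $y-\pi(y)=r(u+o(1))$. Equation (6) gives
$$
u=\eta\tilde\Gamma\phi\big(\theta_0(te+u)\big)+o(1).
$$
Thus $u=O(\eta)$, and then $u=\eta\tilde\Gamma\phi(0)+O(\eta|t|+\eta^2)$. By (17),
$$
\begin{aligned}
(\mathcal E_n^*/r)^2\ge\|y^*-y\|^2/r^2
&\ge t^2+\kappa^2\big(1+2\eta\|\phi\|_2^2\big)-C\eta|t|-C\eta^2\\
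&\ge\kappa^2\big(1+2\eta\|\phi\|_2^2\big)-C'\eta^2 .
\end{aligned} \tag{18}
$$

The same fixed point argument with the profile $((1-3\eta^2)\bar k,0)$ yields a point of $\hat R$ at distance $\kappa r(1+O(\eta^2))$ from $R$. Together with (10), this proves $\mathcal E_n/(\kappa r)\xrightarrow{P}1$.

If $\theta_0>0$, then $\phi\ne0$, because a nonzero $L^2$ function is not periodic. A small fixed $\eta$ in (18) proves part 2.

If $\theta_0=0$, then (18) gives $\mathcal E_n^*\ge\kappa r(1-o_P(1))$. For the reverse bound, let $y\in\hat R$ and $y^*\in\hat R^*$ have the same projection $x$. Every point of either set belongs to such a pair. Since $r=o(h)$, (5) and (6) give
$$
y^*-y=rs(x)\Lambda_x(W^*-W)(x)+o(r).
$$
Its norm is at most $\kappa r\sqrt{I^\circ(x)}+o(r)$. By Lemma 7, this is at most $\kappa r(1+o_P(1))$, uniformly in $x$. Part 1 follows. ∎

**Proof of Theorem 2.** If an event has probability tending to one, then its conditional probability given the data tends to one in probability. So deterministic bounds that hold for $\mathcal E_n^*$ with probability tending to one also hold for $\hat t_\alpha$.

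The function $\Xi$ decreases strictly and continuously on $[0,1]$, from $\sqrt2$ to $\sqrt2-1$. The equation $\Xi(a)=1$ reads $(3+2\sqrt2)da=1+(d-1)a$, and its solution is $a_*$.

In part 1, every subsequential limit $\theta_0$ is positive, and it is infinite if $a>0$. Along each such subsequence, Theorem 1 gives a constant $c$ such that, with probability tending to one,
$$
\mathcal E_n<cr<\mathcal E_n^*\quad\text{if }a<a_*,\qquad
\mathcal E_n^*<cr<\mathcal E_n\quad\text{if }a>a_*.
$$
Both conclusions follow.

In every case of Theorem 1, $\hat t_\alpha/\mathcal E_n\ge\sqrt2-1-o_P(1)$. This proves part 2 for $\gamma>1+\sqrt2$. If $\gamma<1+\sqrt2$, choose $a\in(0,1)$ with $\gamma\,\Xi(a)<1$. ∎

**Proof of Theorem 3.** As in the last proof, it suffices to work with $\mathsf{dist}_\Pi(\hat R^*,\hat R)$ in place of its quantile.

*Step 1: The constant.* The upper bound is (13). For the lower bound, take $y$ as in (14) and (15), and let $z\in\hat R^*$ be nearest to it. Lemma 7 with $\nu=2$ and $b=A$ gives $I^*(z)\le B+A-\beta^2+o_P(1)$. By (7),
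$$
\mathsf{dist}_\Pi(\hat R^*,\hat R)\ge\kappa r\Big(\beta-\sqrt{2(B+A-\beta^2)}-o_P(1)\Big).
$$
Let $\beta\uparrow\sqrt B$.

*Step 2: The exponent.* If $a=0$, the exponent follows from Step 1. Suppose that $a>0$.

For the lower bound, fix $0<b<\min\{A,B/2\}$ and put $\rho=h^{1-b/d}=o(r)$. Choose $\beta$ so that also $3\beta^2>2(B+b)$. If $\|z-y\|\le\rho$, then (7) and (14) give $2I^*(z)\ge\beta^2-o(1)$, while Lemma 7 gives $I^*(z)\le B+b-\beta^2+o_P(1)$. These bounds are incompatible with probability tending to one. Hence $\mathsf{dist}_\Pi(\hat R^*,\hat R)\ge\rho-h$ with probability tending to one.

For the upper bound, Lemma 6 already gives $O(r)=h^{1-a+o(1)}$. Now fix $B/2<c<b\le d$ and put $\rho=h^{1-b/d}$. Take any $y\in\hat R$ and let $x=\pi(y)$. If $rs(x)\le\rho$, then Lemma 6 gives $d(y,\hat R^*)=O(\rho)$. Otherwise (6) gives $y=x+rs(x)u$ with $u=\Lambda_xW(y)+o(1)$. By Lemma 7, $|u|_x^2\le2c$ for all such $y$, with probability tending to one. Lemma 11 then gives $d(y,\hat R^*)=O(\rho)$. Let $b\downarrow B/2$.

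*Step 3: The radius needed.* Lemma 11 with $c=0$ and arbitrarily small $b$ gives $\mathsf{dist}_\Pi(\hat R,R)\le h^{1-o_P(1)}$. If $a>0$, this is polynomially smaller than $\hat t_\alpha^{\,\Pi}$. If $a=0$, then (11) gives $\mathsf{dist}_\Pi(\hat R,R)=o_P(r)$, while $\hat t_\alpha^{\,\Pi}/(\kappa r)\xrightarrow{P}1$. ∎

**Proof of Corollary 4.** The subsample is an i.i.d. sample of size $m$ from $p$, and $(m,h)$ satisfies (H). Replacing $n$ by $m$ multiplies $r$ and $\theta$ by $\sqrt{n/m}=h^{-o(1)}$, so it leaves $a$ unchanged. Theorem 1 gives
$$
\sqrt{m/n}\;\mathsf{Haus}(\hat R^\dagger,R)=\kappa r(\sqrt B+o_P(1)).
$$
By the triangle inequality, replacing $R$ by $\hat R$ changes the left side by $O_P(r\sqrt{m/n})=o_P(r)$. ∎
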